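# Generation and hidden monotonicity of convex evolution inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Time-invariant evolution inclusions with closed convex graph are studied without growth, compactness or monotonicity assumptions. Unbounded operators and state constraints are allowed. In any Banach space, a closed convex set of trajectories which is stable under shifts and concatenation, and depends in a Lipschitz way on the initial state, is the solution set of such an inclusion. It has the Lipschitz bound $e^{\omega t}$ exactly when its generator satisfies one resolvent inequality. In a separable Hilbert space this bound forces monotonicity: the generator is a union of $\omega$-dissipative operators, each generating a single-valued semigroup of solutions on the whole state set, with the same bound. Causal Lipschitz selectors follow for controlled inclusions in such spaces, under a quadratic incremental estimate. The constant is sharp: for every $M>1$, some linear inclusion in Hilbert space has the Lipschitz bound $M$, but no selector of solutions that is Lipschitz for the uniform norm.

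**Keywords:** evolution inclusion; well posedness; convex process; Hille–Yosida theorem; maximal monotone operator; semigroup selection

## 1. Introduction

An evolution inclusion usually has many solutions from one initial state, and its well posedness can be understood in two ways.

In the weaker sense, each solution can be followed closely by some solution from any nearby state. Filippov (1967) proved this for Lipschitz right-hand sides, and Donchev and Farkhi (1998) for one-sided Lipschitz ones with compact values.

In the stronger sense, one solution can be assigned to each state so that the assigned solutions form a semigroup of Lipschitz maps. This is what monotone operators provide; see Kōmura (1967, 1969), Crandall and Pazy (1969) and Crandall and Liggett (1971). For the linear theory, see Phillips (1959) and Arendt, Chalendar and Moletsane (2023).

Few results lead from the first property to the second. In $\mathbb R^n$, a Lipschitz right-hand side with compact convex values has Lipschitz selectors (see Artstein, 1991), with a loss depending on $n$. The general selection theorems for semiflows give measurability only (Cardona and Kapitanski, 2020).

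Mokhtar-Kharroubi (2023) uses convexity of the graph in place of monotonicity. That paper treats

$$(x_t,u_t,\dot x_t)\in E(t) \tag{1}$$

in reflexive spaces, with closed convex sets $E(t)$ subject to an interior condition and a growth bound. It asserts Lipschitz dependence of the solution set on the control and derives a continuous selector from Michael's theorem. The growth bound excludes differential operators, and a Michael selector need be neither causal nor Lipschitz (on the latter point, see Messerschmidt, 2016). This raises two questions. Which convex inclusions are well posed? Does convexity really lead outside the monotone theory?

We answer both for time-invariant inclusions with the Lipschitz bound $e^{\omega t}$, and show that the second answer changes for every larger constant. No result of the 2023 paper is used. The control will be absorbed into the state, so the basic object is

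$$\dot x_t\in A(x_t),\qquad t\ge 0. \tag{2}$$

Here $X$ is a real Banach space, $x_t$ means $x(t)$, and $gh$, $dom$, $rg$, $cl$ denote graph, domain, range and closure.

## 2. Main assumptions and results

Unless stated otherwise, $A:X\rightrightarrows X$ has a nonempty, closed and convex graph. A *solution* of (2) is a continuous function $x$ such that

$$\frac1{t-s}\Big(\int_s^t x_r\,dr,\ x_t-x_s\Big)\in gh(A)\qquad\text{for all } s<t. \tag{3}$$

For an indefinite Bochner integral $x$, this is equivalent to (2) almost everywhere. For a linear operator, it is the usual notion of mild solution. The set of solutions on $\mathbb R_+$ is denoted by $\mathcal S(A)$.

A *convex flow* is a nonempty convex set $\mathcal S\subset C(\mathbb R_+;X)$ which is closed under locally uniform limits, under the shifts $x\mapsto x_{s+\cdot}$, and under concatenation. The last condition means that one may follow $x\in\mathcal S$ up to time $s$ and continue with any $y\in\mathcal S$ having $y_0=x_s$. The *state set* and the *generator* of $\mathcal S$ are given by

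$$K=\{x_0:x\in\mathcal S\},\qquad gh(A_{\mathcal S})=cl\{(x_0,\dot x_0):x\in\mathcal S\cap C^1\}.$$

The generator of $\mathcal S(A)$ is contained in $A$. It is the part of $A$ that solutions use.

The flow is *well posed*, with constants $M\ge1$ and $\omega\in\mathbb R$, if for all $x\in\mathcal S$, $a\in K$ and $\varepsilon>0$ there is $y\in\mathcal S$ with

$$y_0=a,\qquad \|y_t-x_t\|\le Me^{\omega t}(\|a-x_0\|+\varepsilon)\quad(t\ge0). \tag{4}$$

It is *$\omega$-contractive* if this holds with $M=1$.

Call $\lambda>0$ *admissible* if $\lambda\omega<1$, and put

$$q_\lambda=(1-\lambda\omega)^{-1},\qquad J_\lambda(z)=\{x:z\in x-\lambda A(x)\}.$$

With the convention $d(a,\varnothing)=+\infty$, the *resolvent estimate* is

$$d(a,J_\lambda(z))\le q_\lambda\|z-a+\lambda c\| \tag{R}$$

for all $(a,c)\in gh(A)$, all $z\in cl(dom(A))$ and all admissible $\lambda$. The resolvent may be multivalued, so (R) does not make $A$ dissipative. Multivalued resolvents were used for one-sided Lipschitz inclusions in $\mathbb R^n$ by Beyn and Rieger (2010).

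The results fall into three parts.

**(I).** In any Banach space, (R) gives existence of solutions and $\omega$-contractivity (Theorem 1). Conversely, every well-posed convex flow is the solution set of its generator, and it is $\omega$-contractive if and only if the generator satisfies (R) (Theorem 2).

**(II).** In a separable Hilbert space, every $\omega$-contractive convex flow contains a semigroup of $e^{\omega t}$-Lipschitz maps of its whole state set. Dissipative operators generating such semigroups cover the graph of the generator (Theorem 3). This is applied to the time-invariant form of (1) (Theorem 4).

**(III).** Part (II) fails for every $M>1$, even for linear inclusions (Theorem 5).

## 3. The preliminaries

For $h>0$, write $x^h_t=h^{-1}\int_t^{t+h}x_s\,ds$. By $\rho$ we denote a smooth probability density with compact support in $(0,h)$.

**Lemma 1**

*(i). If nonempty, $\mathcal S(A)$ is a convex flow. Every convex flow $\mathcal S$ contains $x^h$ for each $x\in\mathcal S$, and $\mathcal S\subset\mathcal S(A_{\mathcal S})$.*

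*(ii). The state set of a well-posed convex flow is $cl(dom(A_{\mathcal S}))$.*

*(iii). If $y\in\mathcal S(A)$, $\|y_t\|\le Ce^{\beta t}$, $\mu>0$ and $\mu\beta<1$, then*

$$\hat y:=\frac1\mu\int_0^\infty e^{-t/\mu}y_t\,dt\in J_\mu(y_0).$$

*(iv). Let $0<\mu<\lambda$ and $\theta=\mu/\lambda$. If bounded sequences satisfy*

$$y_k\in J_\mu(\zeta_k),\qquad \zeta_{k+1}=(1-\theta)y_k+\theta z, \tag{5}$$

*then $N^{-1}\sum_{k<N}y_k\in J_\lambda(z_N)$ for some $z_N\to z$.*

**Proof** *(i).* For $s<r<t$, the pair in (3) is a convex combination of the pairs for $[s,r]$ and $[r,t]$. This gives concatenation, and the other properties are immediate. The Riemann sums for $x^h$ are convex combinations of shifts of $x$, so $x^h\in\mathcal S\cap C^1$. The pair in (3) equals $(x^h_s,\dot x^h_s)$ with $h=t-s$.

*(ii).* Applying (4) along a rapidly convergent sequence in $K$ gives a locally uniformly Cauchy sequence in $\mathcal S$. Hence $K$ is closed. Moreover, $dom(A_{\mathcal S})\subset K$ and $x^h_0\to x_0$.

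*(iii).* Integrate $(y^h_t,\dot y^h_t)\in gh(A)$ against $\mu^{-1}e^{-t/\mu}dt$. Integrate the second component by parts and let $h\to0$.

*(iv).* The pairs $(y_k,v_k)$ with $v_k=(y_k-\zeta_k)/\mu$ lie in $gh(A)$, and

$$y_k-\lambda v_k=z+(\zeta_k-\zeta_{k+1})/\theta .$$

Take the mean over $k<N$. ∎

A set $B\subset X\times X$, with $X$ a Hilbert space, is *$\omega$-dissipative* if

$$\langle a-a',c-c'\rangle\le\omega\|a-a'\|^2\qquad\text{for all }(a,c),(a',c')\in B.$$

We identify such sets with multimaps and use the theorem of Crandall and Liggett (1971) in the following form. Suppose that $K=cl(dom(B))$ lies in $rg(I-\lambda B)$ for all small $\lambda>0$. Then, for $a\in K$,

$$T(t)a=\lim_{\lambda\to0}(I-\lambda B)^{-\lfloor t/\lambda\rfloor}a \tag{6}$$

exists locally uniformly in $t$. It defines a strongly continuous semigroup on $K$ with

$$\|T(t)a-T(t)b\|\le e^{\omega t}\|a-b\|. \tag{7}$$

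## 4. The generation of convex flows

### 4.1. Existence and stability of solutions

**Theorem 1** *Let $X$ be a Banach space and let the closed convex multimap $A$ satisfy (R). Then $\mathcal S(A)$ is an $\omega$-contractive convex flow with state set $cl(dom(A))$.*

**Proof** An *approximate solution* is a pair of functions $y\in C^1$, $w\in C^0$ on $[0,1]$ with $(y_t,w_t)\in gh(A)$. Its *defect* is $\delta=\int_0^1\|\dot y_t-w_t\|dt$. Put $\kappa=e^{|\omega|}$.

*Step 1.* Given such a pair, $(a,c)\in gh(A)$ and $\varepsilon>0$, we construct an approximate solution $(y',w')$ of defect at most $\varepsilon$ with

$$y'_0=a,\qquad \|y'_t-y_t\|\le e^{\omega t}\|a-y_0\|+\kappa\delta+\varepsilon. \tag{8}$$

Let $\lambda=1/n$, $t_k=k\lambda$ and $z_0=a$. By (R), choose $z_k\in J_\lambda(z_{k-1})$ with

$$\|z_k-y_{t_k}\|\le q_\lambda\big(\|z_{k-1}-y_{t_{k-1}}\|+e_k\big)+\lambda^2,\qquad e_k=\|y_{t_k}-y_{t_{k-1}}-\lambda w_{t_k}\|.$$

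Since $\sum_ke_k\to\delta$ as $n\to\infty$, we have, uniformly in $k\le n$,

$$\|z_k-y_{t_k}\|\le e^{\omega t_k}\|a-y_0\|+\kappa\delta+o(1). \tag{9}$$

Let $(Z_t,W_t)$ equal $(z_k,(z_k-z_{k-1})/\lambda)$ on $(t_{k-1},t_k]$, and $(a,c)$ for $t\le0$. This pair lies in $gh(A)$, and

$$W_t=(Z_t-Z_{t-\lambda})/\lambda+c\,\mathbf 1_{\{t\le0\}}.$$

Put $y'=\rho*Z$ and $w'=\rho*W$. By convexity, this is an approximate solution, and $y'_0=a$. Its defect is at most

$$h\|c\|+\lambda\|\rho''\|_{L^1}\sup_t\|Z_t\|.$$

Choose first $h$ small and then $n$ large. The defect is then at most $\varepsilon$, and (8) follows from (9).

*Step 2.* Let $a\in cl(dom(A))$. Take a summable sequence $\varepsilon_j>0$ and points $a_j\in dom(A)$ with $\|a_j-a\|\le\varepsilon_j$. Repeating Step 1 gives approximate solutions $(y^j,w^j)$ which start at $a_j$, have defect at most $\varepsilon_j$, and satisfy

$$\sup_t\|y^{j+1}_t-y^j_t\|\le2\kappa(\varepsilon_j+\varepsilon_{j+1}).$$

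The $y^j$ converge uniformly to some $x$, and $\int_s^tw^j\to x_t-x_s$. Therefore $x$ satisfies (3). If $\sum\varepsilon_j$ is small enough, (8) holds with $x$ in place of $y'$.

*Step 3.* Constant pairs are approximate solutions. So a solution on $[0,1]$ starts from every point of $cl(dom(A))$, and it extends to $\mathbb R_+$ by concatenation.

If $x\in\mathcal S(A)$, then $(x^h,\dot x^h)$ has zero defect and $x^h\to x$ locally uniformly. Apply Step 2 successively on the intervals $[j,j+1]$, with errors at most $\varepsilon(2\kappa)^{-j-1}$. This gives (4) with $M=1$. ∎

### 4.2. The converse

The next result is the counterpart for convex flows of the theorem of Kōmura (1969) on generators.

**Theorem 2** *Let $\mathcal S$ be a well-posed convex flow in a Banach space, and let $A=A_{\mathcal S}$. Then:*

*(i). $\mathcal S=\mathcal S(A)$.*

*(ii). $\mathcal S$ is $\omega$-contractive if and only if $A$ satisfies (R).*

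**Proof** *(i).* By Lemma 1, it suffices to show that every $x\in\mathcal S(A)\cap C^1$ belongs to $\mathcal S$. We use dynamic programming. With the constants of (4), fix $T>0$, put $L=M\int_0^Te^{\omega s}ds$, and define on $[0,T]\times X$

$$\varphi(t,b)=\inf_{z\in\mathcal S}\Big\{L\|z_0-b\|+\int_0^{T-t}\|z_s-x_{t+s}\|\,ds\Big\}.$$

This function is convex and $L$-Lipschitz in $b$, upper semicontinuous in $t$, and bounded on bounded sets. For $b\in K$, (4) allows the infimum to be restricted to $z_0=b$. Concatenation therefore gives, for $v\in\mathcal S$,

$$\varphi(t,v_0)\le\int_0^k\|v_s-x_{t+s}\|\,ds+\varphi(t+k,v_k). \tag{10}$$

For $0\le t\le T-h$, let $\Phi(t,b)=\int\rho(s)\varphi(t+s,b)\,ds$. Then $\partial_t\Phi$ exists and is jointly continuous.

Take $v\in\mathcal S\cap C^1$ and put $(a,c)=(v_0,\dot v_0)$. Average (10) in time against $\rho$, divide the increment by $k$, and let $k\to0$. A directional derivative of a convex function is bounded by its forward difference quotients. Hence, for $t<T-h$ and $\lambda>0$,

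$$\partial_t\Phi(t,a)+\frac{\Phi(t,a+\lambda c)-\Phi(t,a)}\lambda+\int\rho(s)\|a-x_{t+s}\|\,ds\ \ge\ 0. \tag{11}$$

The left side is continuous in $(a,c)$, so (11) holds on all of $gh(A)$.

Substitute $(a,c)=(x_t,\dot x_t)$ and let $\lambda\to0$. The Lipschitz function $t\mapsto\Phi(t,x_t)$ then has derivative at least $-h\max_{[0,T]}\|\dot x\|$ almost everywhere. Testing the infimum with one $z$ that starts at $x_T$ gives $\Phi(T-h,x_{T-h})=O(h)$. Thus $\Phi(0,x_0)=O(h)$.

Consequently, there are $s_j\to0$ and $z^j\in\mathcal S$ with

$$\int_0^{T-s_j}\|z^j_s-x_{s_j+s}\|\,ds\to0.$$

As $T$ is arbitrary, $x$ is an $L^1_{loc}$ limit of members of $\mathcal S$. Their averages converge locally uniformly to $x^h$. Hence $x^h\in\mathcal S$ for every $h$, and $x\in\mathcal S$.

*(ii).* Sufficiency follows from (i) and Theorem 1. For necessity, let $\mathcal S$ be $\omega$-contractive, and let $(a,c)=(x_0,\dot x_0)$ with $x\in\mathcal S\cap C^1$.

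We may change $x$ after time $1$ so that it grows at most exponentially. Indeed, (4) lets us choose each new unit piece to follow the preceding one:

$$\|x_{j+s}-x_{j-1+s}\|\le e^{|\omega|}(\|x_j-x_{j-1}\|+1),\qquad0\le s\le1.$$

Then $\hat x=a+\mu c+o(\mu)$ as $\mu\to0$. Apply (4) with $\varepsilon=\mu^2$, and then Lemma 1(iii). For every $\zeta\in K$ we obtain $y\in J_\mu(\zeta)$ with

$$\|y-a-\mu c\|\le q_\mu\|\zeta-a\|+\mu\eta_\mu, \tag{12}$$

where $\eta_\mu\to0$ and $\eta_\mu$ does not depend on $\zeta$.

Fix $z\in K$ and an admissible $\lambda$, and put $D=\|z-a+\lambda c\|$. Run (5) from $\zeta_0=a$, choosing $y_k$ by (12). The points $\zeta_k$ stay in $K$, and

$$\|\zeta_{k+1}-a\|\le(1-\theta)q_\mu\|\zeta_k-a\|+\theta\big(D+\mu\|c\|+\lambda\eta_\mu\big).$$

Since $1-(1-\theta)q_\mu=\theta q_\mu/q_\lambda$, it follows that $\sup_k\|y_k-a\|\le q_\lambda D+o(1)$ as $\mu\to0$. By Lemma 1(iv), for every $\varepsilon>0$ there is $(a',c')\in gh(A)$ with

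$$\|z-a'+\lambda c'\|\le\varepsilon,\qquad\|a'-a\|\le q_\lambda\|z-a+\lambda c\|+\varepsilon. \tag{13}$$

By density, this is true for every $(a,c)\in gh(A)$. Iterate (13) with errors of arbitrarily small sum. The resulting pairs converge in $gh(A)$, and their first components tend to a point of $J_\lambda(z)$. This proves (R). ∎

## 5. The monotone structure in Hilbert spaces

### 5.1. Dissipative selectors and semigroups of solutions

The second step of the next proof adapts the averaging argument of Minty (1962) and of Debrunner and Flor (1964). Here the added point must stay in $gh(A)$, which the first step makes possible.

**Proposition 1** *Let $X$ be a Hilbert space, let $Z\supset dom(A)$ be convex, and suppose that the inequality (R) holds for all $z\in Z$. Let $\Pi\subset gh(A)$ be nonempty and $\omega$-dissipative. For every $z\in Z$ and admissible $\lambda$, there is $(x,v)\in gh(A)$ such that $x-\lambda v=z$ and $\Pi\cup\{(x,v)\}$ is $\omega$-dissipative.*

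**Proof** Put $g(x,v)=\langle x,v\rangle-\omega\|x\|^2$, and let

$$\Gamma=\{(x,v)\in gh(A):x-\lambda v=z\}.$$

This set is closed and convex. For $P=(x,v)\in\Gamma$ and $P_0=(a,c)\in gh(A)$,

$$\lambda g(P-P_0)=(1-\lambda\omega)\|x-a\|^2-\langle x-a,d\rangle,\qquad d=z-a+\lambda c. \tag{14}$$

Thus $g(\cdot-P_0)$ is convex, continuous and coercive on $\Gamma$.

*Step 1.* We show that

$$\min_{P\in\Gamma}g(P-P_0)\le0\qquad\text{for every }P_0\in gh(A). \tag{15}$$

Run (5) from $\zeta_0=z$, taking for $y_k$ the point of $J_\mu(\zeta_k)$ nearest to $a$. With $Y_k=y_k-a$, (R) gives

$$(1-\mu\omega)\|Y_{k+1}\|\le\|(1-\theta)Y_k+\theta d\|.$$

Since $1-\mu\omega>1-\theta$, the sequence is bounded, and the function

$$G_\mu(Y)=(1-\mu\omega)^2\|Y\|^2-\|(1-\theta)Y+\theta d\|^2$$

is convex. Moreover,

$$G_\mu(Y_k)\le(1-\mu\omega)^2(\|Y_k\|^2-\|Y_{k+1}\|^2).$$

By telescoping and Lemma 1(iv), a weak cluster point $x_\mu$ of the means of $y_k$ satisfies $x_\mu\in J_\lambda(z)$ and $G_\mu(x_\mu-a)\le0$. In particular, $\|x_\mu-a\|\le q_\lambda\|d\|$.

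As $\mu\to0$, the function $G_\mu(x-a)/(2\theta)$ converges to the right side of (14), uniformly on bounded sets. This proves (15).

*Step 2.* Take $P_1,\dots,P_m\in\Pi$ and a probability vector $\alpha$. The point $\bar P=\sum\alpha_iP_i$ belongs to $gh(A)$. Since $g$ is a quadratic form,

$$\sum_i\alpha_ig(P-P_i)=g(P-\bar P)+\frac12\sum_{i,j}\alpha_i\alpha_jg(P_i-P_j)\le g(P-\bar P).$$

By (15) and the minimax theorem for finitely many convex functions,

$$\min_{P\in\Gamma}\max_ig(P-P_i)\le0.$$

The weakly compact sets $\{P\in\Gamma:g(P-P')\le0\}$, $P'\in\Pi$, therefore have a common point. ∎

**Theorem 3** *Let $X$ be a separable Hilbert space, let $A$ be closed and convex, and put $K=cl(dom(A))$. The following are equivalent.*

*(i). $A$ satisfies (R).*

*(ii). $gh(A)$ is a union of $\omega$-dissipative sets $B$ such that*

$$cl(dom(B))=K\subset rg(I-\lambda B)\qquad\text{for all admissible }\lambda. \tag{16}$$

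*In this case, every bounded $\omega$-dissipative subset of $gh(A)$ lies in such a set $B$. Each $B$ generates a strongly continuous semigroup on $K$ which satisfies (7) and whose orbits belong to $\mathcal S(A)$.*

*In particular, every $\omega$-contractive convex flow in $X$ contains the orbits of such a semigroup on its whole state set. Any one constant trajectory of the flow can be prescribed as an orbit.*

**Proof** Assume (ii). If $(a,c),(x,v)\in B$ and $x-\lambda v=z$, then (14) gives $\|x-a\|\le q_\lambda\|d\|$. This is (R).

Assume (i). Maximality alone would not make $dom(B)$ dense, as $A=X\times X$ and $B=\{0\}\times X$ show. We therefore prove first the following claim.

*If $\Pi\subset gh(A)$ is nonempty, bounded and $\omega$-dissipative, $(b,e)\in gh(A)$ and $\varepsilon>0$, then some $(x,v)\in gh(A)$ with $\|x-b\|\le\varepsilon$ can be added to $\Pi$ without losing dissipativity.*

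Let $(x_\lambda,v_\lambda)$ be given by Proposition 1 for $z=b$, and put $d_\lambda=x_\lambda-b=\lambda v_\lambda$. By (14), there are constants $R,C>0$ such that, for small $\lambda$,

$$\|d_\lambda\|\le R,\qquad\langle x_\lambda-a,v_\lambda\rangle\le C\quad\text{for all }(a,c)\in\Pi.$$

If $\|d_\lambda\|\le\varepsilon$ for some $\lambda$, we are done. Otherwise, fix $s=\min(1/2,\varepsilon/R)$ and put

$$(x,v)=(1-s)(b,e)+s(x_\lambda,v_\lambda)\in gh(A).$$

Then $\|x-b\|\le\varepsilon$ and $x=x_\lambda-(1-s)d_\lambda$. Hence, uniformly over $\Pi$,

$$g(x-a,v-c)=s\langle x-a,v_\lambda\rangle+O(1)\le-\frac{s(1-s)\varepsilon^2}\lambda+O(1).$$

This is negative for small $\lambda$, which proves the claim.

Start from any nonempty bounded $\omega$-dissipative subset of $gh(A)$. By separability, countably many applications of the claim enlarge it to one with domain dense in $K$. By Zorn's lemma, enlarge it further to a set $B$ which is maximal among the $\omega$-dissipative subsets of $gh(A)$. Proposition 1 gives (16). Starting from singletons proves (ii).

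Let $T$ be the semigroup (6). For $a\in K$, $\lambda=t/n$ and $z_k=(I-\lambda B)^{-k}a$, convexity gives

$$\Big(\frac1n\sum_{k=1}^nz_k,\ \frac{z_n-a}t\Big)\in gh(A).$$

In the limit, the orbit of $a$ satisfies (3) for $s=0$, and the semigroup law gives (3) for all $s$.

The last assertions follow from Theorem 2, because $(a,0)\in B$ implies $T(t)a=a$. ∎

### 5.2. A test by the conjugate multimap

Following Mokhtar-Kharroubi (2023), write $p^*\in A^*(p)$ if $\langle p^*,x\rangle-\langle p,v\rangle$ is bounded above on $gh(A)$. The next criterion involves no range condition. For linear relations, it is related by duality to the extension theorem of Phillips (1959), and to the maximality test of Brézis and Browder (1978).

**Proposition 2** *For a closed convex multimap $A$ in a Hilbert space, the following are equivalent, and they imply (R).*

*(i). $\langle p^*,p\rangle\le\omega\|p\|^2$ whenever $p^*\in A^*(p)$.*

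*(ii). $\omega I-B$ is maximal monotone for every $B$ which is maximal among the $\omega$-dissipative subsets of $gh(A)$.*

*(iii). $\omega I-B$ is maximal monotone for some $B\subset gh(A)$.*

**Proof** Assume (i), so that $q_\lambda\|p-\lambda p^*\|\ge\|p\|$. Let $(a,c)\in gh(A)$, $z\in X$ and $d=z-a+\lambda c$. If the inequality (R) fails, then $gh(A)-(a,c)$ misses the weakly compact convex set

$$\{(y,(y-d)/\lambda):\|y\|\le q_\lambda\|d\|\}.$$

Strict separation gives $p^*\in A^*(p)$ with

$$0<\langle p,d\rangle-q_\lambda\|d\|\,\|p-\lambda p^*\|,$$

which is impossible. So Proposition 1 applies with $Z=X$. It gives $rg(I-\lambda B)=X$, and hence (ii). Zorn's lemma then gives (iii).

Assume (iii), and fix $(a,c)\in B$ and $p^*\in A^*(p)$. For $t>0$, Minty's theorem provides $(x,v)\in B$ with $x-\lambda v=a-\lambda c+tp$ and $\|x-a\|\le q_\lambda t\|p\|$. Then

$$\lambda\big(\langle p^*,x-a\rangle-\langle p,v-c\rangle\big)\ge t\|p\|\big(\|p\|-q_\lambda\|p-\lambda p^*\|\big).$$

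The left side is bounded above in $t$, so $q_\lambda\|p-\lambda p^*\|\ge\|p\|$. Squaring and letting $\lambda\to0$ gives (i). ∎

For example, let $A$ be the graph closure of $x\mapsto Lx+C$, where $L$ is linear and densely defined and $C$ is a convex cone. Condition (i) requires $\langle L^*p,p\rangle\le\omega\|p\|^2$ only for those $p\in dom(L^*)$ which lie in the dual cone of $C$. The operator $L$ is not assumed to generate a semigroup.

### 5.3. Causal selectors for controlled inclusions

Let $X$ and $U$ be separable Hilbert spaces, and let $E\subset X\times U\times X$, $K\subset X$ and $C\subset U$ be closed and convex. Let $\mathcal U$ be the set of $C$-valued elements of $L^2_\omega=L^2(\mathbb R_+,e^{-2\omega s}ds;U)$. For $(a,u)\in K\times\mathcal U$, let $\Psi(a,u)$ consist of the continuous $x:\mathbb R_+\to K$ with $x_0=a$ and

$$\frac1{t-s}\Big(\int_s^tx_r\,dr,\ \int_s^tu_r\,dr,\ x_t-x_s\Big)\in E\qquad(s<t).$$

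**Theorem 4** *Let $\gamma>0$, and suppose that $gh(\Psi)\neq\varnothing$. Suppose also that for all $x\in\Psi(a,u)$, $(a',u')\in K\times\mathcal U$ and $\varepsilon>0$, some $x'\in\Psi(a',u')$ satisfies*

$$e^{-2\omega t}\|x'_t-x_t\|^2\le\|a'-a\|^2+\gamma^2\int_0^te^{-2\omega s}\|u'_s-u_s\|^2ds+\varepsilon\qquad(t\ge0). \tag{17}$$

*Then $\Psi$ has a selector $\psi$ on $K\times\mathcal U$, any two values of which satisfy (17) with $\varepsilon=0$. In particular, $\psi(a,u)_t$ depends only on $a$ and $u|_{[0,t]}$. Moreover,*

$$\psi(a,u)_{s+t}=\psi\big(\psi(a,u)_s,\,u_{s+\cdot}\big)_t. \tag{18}$$

The solution $x'$ in the hypothesis may depend on $x$ and on the whole future of both controls. The theorem removes both dependences at no cost in $\gamma$ or $\omega$.

**Proof** We put the future control into the state, as in the Lax–Phillips semigroup (see Singh, Weiss and Tucsnak, 2026, for nonlinear systems with estimates of this type). Give $X\times L^2_\omega$ the squared norm $\|a\|^2+\gamma^2\|u\|^2$. The paths $t\mapsto(x_t,u_{t+\cdot})$, with $x\in\Psi(a,u)$, form a convex flow with state set $K\times\mathcal U$. Since

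$$e^{-2\omega t}\|u_{t+\cdot}\|^2=\|u\|^2-\int_0^te^{-2\omega s}\|u_s\|^2ds,$$

(17) says that this flow is $\omega$-contractive. Let $\psi(a,u)_t$ be the first component of $T(t)(a,u)$, with $T$ from Theorem 3. Then (7) is (17) with $\varepsilon=0$, and the semigroup law is (18). ∎

## 6. On a class of well-posed inclusions without Lipschitz selector

We first note that convex values cannot replace the convex graph. In $\mathbb R^2$, let $A(x)=[0,1]\times\mathbb R$ on the first coordinate axis and $A(x)=\{0\}$ elsewhere. The graph is closed and is a union of maximal dissipative sets, so (R) holds with $\omega=0$. Yet $t\mapsto(t,0)$ solves (2), while every absolutely continuous solution starting off the axis is constant.

The constant $M=1$ is essential as well.

**Theorem 5** *For every $M>1$ there are a separable Hilbert space $X$ and a closed linear relation $A$ in $X$ with the following properties.*

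*(i). From every $a\in X$ starts a solution with $\sup_{t\ge0}\|x_t\|\le M\|a\|$. Thus $\mathcal S(A)$ satisfies (4) with $\omega=0$.*

*(ii). Let $D$ be a ball of $X$ and $\tau>0$. No map $\sigma:D\to\mathcal S(A)$ with $\sigma(a)_0=a$ is Lipschitz for the uniform norm on $[0,\tau]$.*

*In particular, $A$ contains no generator of a $C_0$-semigroup on $X$.*

The construction rests on a classical fact: square-summable lacunary Fourier coefficients can be interpolated by a bounded function, but not boundedly and linearly. We make a polynomial rotate past a point evaluation, and record in a second coordinate the cost of changing it.

**Proof** *Step 1: the blocks.* Use normalized measure on the circle, and put $R_tf=f(\cdot+t)$. Let $V_n$ be the space of real trigonometric polynomials of degree at most $2\cdot3^n$. Let $Q$ be the orthogonal projection onto

$$W_n=\operatorname{span}\{\cos3^k\vartheta,\ \sin3^k\vartheta:1\le k\le n\}.$$

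On $W_n$ we have $\|\xi\|_2\le C\|\xi\|_1$ with an absolute constant (Zygmund, 1959, Chapter V, §8). By the Hahn–Banach theorem, each $\xi\in W_n$ equals $Qg_0$ for some $g_0$ with $\|g_0\|_\infty\le C\|\xi\|_2$. Convolution with the de la Vallée Poussin kernel gives

$$g\in V_n,\qquad Qg=\xi,\qquad\|g\|_\infty\le C_0\|\xi\|_2,\qquad C_0=3C. \tag{19}$$

Choose $\epsilon\in(0,1)$ such that

$$m^2+\epsilon^2\le M^2,\qquad\text{where } m^2=\max\{(1+\epsilon)^2,\ 1+2C_0^2\epsilon^2\}.$$

Give $V_n$ the Hilbert norm

$$|f|^2=\|Qf\|_2^2+\epsilon^2f(0)^2+\frac{\epsilon^2}n\|f\|_2^2.$$

Choose $\tau_n>0$ such that $|R_tf|\le(1+\epsilon)|f|$ for $0\le t\le\tau_n$, and put

$$\delta_n=\frac{\epsilon\sqrt{\tau_n}}{C_0+\sqrt n/\epsilon}.$$

For integers $n,\nu\ge1$, let $X_{n,\nu}$ be the Hilbert sum of $(V_n,|\cdot|)$ and $L^2(\mathbb R_+;(V_n,\|\cdot\|_2))$. An *arc* of this block is a path $(f_t,r_t)$ such that, for some $w\in L^2_{loc}(\mathbb R_+;V_n\cap\ker Q)$,

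$$\dot f_t=\nu\,\partial_\vartheta f_t+w_t,\qquad r_t(s)=\begin{cases}\delta_n\nu^{-1/2}w_{t-s},&s<t,\\ r_0(s-t),&s>t.\end{cases}$$

The arcs form a linear flow. They are closed under locally uniform limits because convergence of $r_t$ forces convergence of $w$ in $L^2(0,t)$.

Write $f_t=R_{\nu t}h_{\nu t}$. Then $h$ is an arbitrary $W^{1,2}_{loc}$ path in $V_n$ with $Qh$ constant, and

$$\|r_t\|^2=\|r_0\|^2+\delta_n^2\int_0^{\nu t}\|\dot h_s\|_2^2\,ds. \tag{20}$$

*Step 2: proof of (i).* Given $(f,r)\in X_{n,\nu}$, take $g$ as in (19) for $\xi=Qf$, and put

$$h_s=f+\min(s/\tau_n,1)(g-f).$$

We have $|R_sg|\le m|f|$ for all $s$, and $|R_sf|\le m|f|$ for $s\le\tau_n$. So $|R_sh_s|\le m|f|$ for all $s\ge0$. Since $\|g-f\|_2\le(C_0+\sqrt n/\epsilon)|f|$, the last term of (20) is at most $\epsilon^2|f|^2$. The norm of this arc therefore never exceeds $M$ times its initial norm.

Let $X$ be the Hilbert sum of all the $X_{n,\nu}$. Let $\mathcal S$ consist of the continuous paths in $X$ whose components are arcs. The arcs just constructed combine into a member of $\mathcal S$, by dominated convergence. So $\mathcal S$ is a linear flow satisfying (i). By Theorem 2(i), $\mathcal S=\mathcal S(A)$, where $A=A_{\mathcal S}$ is closed and linear.

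*Step 3: proof of (ii).* Suppose that $\sigma$ is $L$-Lipschitz near $a_0$. Fix $n$ and $\nu$. For $\xi\in W_n$, let

$$\iota\xi=(\xi-\xi(0),\,0)\in X_{n,\nu}.$$

Since $\xi(0)^2\le2n\|\xi\|_2^2$, we have $\|\iota\xi\|\le2\|\xi\|_2$.

The $(n,\nu)$ component of $\sigma(a_0+\iota\xi)$ is a $2L$-Lipschitz function of $\xi$ near $0$, with values in the Banach space of arcs on $[0,\tau]$. Mollify it in the finite-dimensional variable $\xi$ and differentiate at $0$. This gives a linear map of norm at most $2L$ which assigns to $\xi$ an arc starting at $\iota\xi$.

Write the corresponding path $h_s$ as $H_s\xi$, for $0\le s\le\nu\tau$. By the definition of $|\cdot|$ and by (20),

$$QH_s\xi=\xi,\qquad\epsilon|(H_s\xi)(s)|\le2L\|\xi\|_2,\qquad\int_0^{\nu\tau}\|\dot H_s\|_{HS}^2\,ds\le\frac{8nL^2}{\delta_n^2}. \tag{21}$$

Here the Hilbert–Schmidt norm refers to $\|\cdot\|_2$.

Keep $n$ fixed and let $\nu\to\infty$. On some interval of length $2\pi$, the integral in (21) is $O(1/\nu)$. On that interval $H_s$ differs by $O(\nu^{-1/2})$ from its value $H$ at the left endpoint, while $s$ runs through the whole circle. For large $\nu$ we thus obtain a linear map $H:W_n\to V_n$ with

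$$QH\xi=\xi,\qquad\epsilon\|H\xi\|_\infty\le(2L+1)\|\xi\|_2.$$

We finish by averaging over rotations, as in Rudin (1962). Let

$$\xi=\sum_{k=1}^n\cos3^k\vartheta,\qquad\bar\xi=\frac1{2\pi}\int_0^{2\pi}R_{-s}HR_s\xi\,ds.$$

As a function of $s$, $HR_s\xi$ has only the frequencies $\pm3^k$, so $\bar\xi\in W_n$. Also $Q\bar\xi=\xi$, whence $\bar\xi=\xi$. It follows that

$$\epsilon n=\epsilon\|\xi\|_\infty\le(2L+1)\sqrt{n/2},$$

which is false for large $n$. ∎

The flow of Theorem 5 is $0$-contractive for the norm

$$\|a\|'=\inf\Big\{\sup_{t\ge0}\|x_t\|:x\in\mathcal S,\ x_0=a\Big\},$$

which satisfies $\|a\|\le\|a\|'\le M\|a\|$. So the semigroup selection of Theorem 3 also fails for norms arbitrarily close to a Hilbert norm, although Theorems 1 and 2 hold for every norm.
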